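# On the Number of Complex Solutions of a Generic Multivariate Eigenvalue Problem: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

The multivariate eigenvalue problem is the system of Lagrange equations for a quadratic form on a product of spheres. Chu and Watterson stated that for a generic symmetric matrix with block sizes $n_1,\dots,n_m$ it has exactly $\prod_{i=1}^m 2n_i$ solutions. This paper gives a short proof of that formula, with solutions counted over the complex numbers. The proof needs only one diagonal matrix, the implicit function theorem and a field automorphism. Counting complex solutions is necessary: for real solutions the formula is a sharp generic upper bound, but equality can fail on an open set of positive definite matrices. Convergence of Horst's method for generic positive definite matrices follows from the count, and a standard use of the Łojasiewicz inequality extends it to all positive definite matrices.

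## 1. Introduction.

Let $A\in\mathbb R^{n\times n}$ be symmetric, and fix positive integers $n_1,\dots,n_m$ with sum $n$. Split each vector $u\in\mathbb C^n$ into blocks $u_i\in\mathbb C^{n_i}$, and split $A$ into blocks $A_{ij}$ accordingly. The *multivariate eigenvalue problem* (MEP) asks for $x$ and $\lambda=(\lambda_1,\dots,\lambda_m)$ such that

$$(1)\qquad (Ax)_i=\lambda_i x_i,\qquad x_i^Tx_i=1,\qquad i=1,\dots,m.$$

Transposes carry no complex conjugation, so (1) is a polynomial system. A solution is *simple* if the Jacobian of (1) with respect to $(x,\lambda)$ is nonsingular there. Put

$$(2)\qquad N:=\prod_{i=1}^m 2n_i .$$

The problem comes from the work of Hotelling [6] and Horst [5] on maximal correlation. The main theorem of Chu and Watterson [4, Theorem 3.8] says that (1) has exactly $N$ solutions for generic symmetric $A$. From this they deduce the convergence of an iteration due to Horst. Their argument estimates the dimension of the set of diagonal perturbations that create multiple eigenvalues, uses the estimate to control the rank of a homotopy, and follows the homotopy curves from a diagonal matrix to $A$. We know of no other published proof.

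The statement needs one correction. In [4] the unknowns are real, and *for real solutions the theorem is false*: Proposition 3.6 below gives an open set of positive definite matrices with $N=16$ and only $8$ real solutions. We prove that there are exactly $N$ *complex* solutions, all simple, for every $A$ in an open dense set of full measure. The block sizes are arbitrary, and definiteness is not assumed. This includes the generic finiteness on which the convergence proof in [4] depends.

The proof occupies Lemmas 3.1–3.3 and Theorem 3.4. The count is evident at a diagonal matrix with distinct diagonal entries, and it persists nearby because no solution can arrive from infinity. An automorphism of the field $\mathbb C$ carries almost any symmetric matrix into that neighborhood without changing the number of solutions. No path joins the two matrices, so there are no singularities along a path to rule out.

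The ingredients have earlier sources. The diagonal test problem is that of [4], and excluding solutions at infinity is standard in polynomial continuation [10]. Moving one generic point to another by a field isomorphism is classical; Jackson and Owen [7, §4], for example, use it in counting realizations of rigid graphs. Related counts have been obtained by intersection theory [3, 14], and the generic constancy of root counts is often taken from the parameter continuation theorem [13], which has a short proof by Gröbner bases [2]. Our contribution is to combine the elementary ingredients so that neither these tools nor Bézout's theorem is needed.

Section 2 recalls the statistical setting. Section 3 proves the count and then discusses real solutions. Section 4 treats Horst's method, and Section 5 lists two remaining questions.

## 2. Statistical Background.

Let $X=[X_1,\dots,X_m]$ be a centered data matrix of full column rank, where $X_i$ has $n_i$ columns. One looks for unit vectors $X_ib_i$ whose pairwise correlations have the largest sum. Factor $X_i^TX_i=T_i^TT_i$ with $T_i$ square, and put

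$$x_i:=T_ib_i,\qquad A_{ij}:=T_i^{-T}X_i^TX_jT_j^{-1}.$$

Then $A$ is positive definite, and the task is to maximize

$$(3)\qquad r(x):=x^TAx\quad\text{on}\quad M:=\{x\in\mathbb R^n:\ \|x_1\|=\dots=\|x_m\|=1\}.$$

For any real symmetric $A$, the Lagrange multiplier rule identifies the critical points of $r$ on $M$ with the real solutions of (1).

The matrices arising in this way have $A_{ii}=I$, so they form a null set. For this reason Section 4 also covers nongeneric matrices.

## 3. Field Automorphisms and Cardinality.

Call a nonzero vector $u\in\mathbb C^n$ a *solution at infinity* for $A$ if

$$(4)\qquad \operatorname{rank}\,[\,u_i,\ (Au)_i\,]\le 1,\qquad u_i^Tu_i=0,\qquad i=1,\dots,m.$$

The rank condition says that all $2\times2$ minors vanish. Thus (4) consists of polynomial equations that are homogeneous in $u$.

Let $U$ be the set of real symmetric matrices that have no solution at infinity and for which (1) has exactly $N$ complex solutions, all simple. We first show that $U$ is not empty.

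**LEMMA 3.1.** *Every real diagonal matrix $D$ with distinct diagonal entries belongs to $U$.*

*Proof.* The blocks decouple, and the eigenvectors of $D_{ii}$ are the nonzero multiples of the coordinate vectors $e_j\in\mathbb C^{n_i}$. Hence (1) says that $x_i=\pm e_j$ for some $j=j(i)$ and that $\lambda_i$ is the $j$th diagonal entry of $D_{ii}$. This gives $N$ solutions.

At such a solution, a vector $(v,\nu)$ in the kernel of the Jacobian satisfies

$$(D_{ii}-\lambda_iI)v_i=\nu_ix_i,\qquad x_i^Tv_i=0.$$

Row $j$ of the first equation gives $\nu_i=0$. Its other rows show that $v_i$ is a multiple of $e_j$, and the second equation then gives $v_i=0$. So the solution is simple.

Finally, a nonzero block $u_i$ satisfying (4) would be an eigenvector $ce_j$ of $D_{ii}$ with $c^2=u_i^Tu_i=0$, which is impossible. $\square$

**LEMMA 3.2.** *The set $U$ is open in the space of real symmetric matrices.*

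*Proof.* Let $A\in U$ and $A^{(k)}\to A$. We show that $A^{(k)}\in U$ for large $k$.

If infinitely many $A^{(k)}$ had solutions at infinity, we could scale these to Hermitian norm one, and a cluster point would be a solution at infinity for $A$. So $A^{(k)}$ has none for large $k$.

By the implicit function theorem, there are disjoint open balls $V_1,\dots,V_N\subset\mathbb C^{n+m}$, centered at the solutions for $A$, such that for large $k$ each ball contains exactly one solution for $A^{(k)}$, and that solution is simple. Suppose that, along a subsequence, $A^{(k)}$ also has a solution $(x^{(k)},\lambda^{(k)})$ outside these balls. After passing to a further subsequence, one of two cases holds.

(i) The vectors $x^{(k)}$ converge. Then so do $\lambda_i^{(k)}=x_i^{(k)T}(A^{(k)}x^{(k)})_i$, and the limit is a solution for $A$ outside the balls.

(ii) We have $\|x^{(k)}\|\to\infty$, and $u^{(k)}:=x^{(k)}/\|x^{(k)}\|$ converges to a unit vector $u$. Since

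$$\operatorname{rank}\,[\,u_i^{(k)},\ (A^{(k)}u^{(k)})_i\,]\le1,\qquad u_i^{(k)T}u_i^{(k)}=\|x^{(k)}\|^{-2}\to0,$$

the vector $u$ is a solution at infinity for $A$.

Both cases contradict $A\in U$. $\square$

Call a real symmetric matrix *independent* if its entries on and above the diagonal are algebraically independent over $\mathbb Q$, that is, if no nonzero polynomial with rational coefficients vanishes on them. The next lemma replaces the homotopy.

**LEMMA 3.3.** *If one independent matrix belongs to $U$, then all of them do.*

*Proof.* Let $A$ and $B$ be independent. Extend their upper triangular entries to transcendence bases $S$ and $T$ of $\mathbb C$ over $\mathbb Q$. These bases have the same cardinality, so some bijection $S\to T$ sends each entry of $A$ to the corresponding entry of $B$. It induces an isomorphism $\mathbb Q(S)\to\mathbb Q(T)$. An isomorphism of fields extends to their algebraic closures, which here are both $\mathbb C$. (These textbook facts are in [9, V §2 and VIII §1].) We obtain an automorphism $\sigma$ of $\mathbb C$ with $\sigma(A)=B$ entrywise.

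The equations (1) and (4), and the Jacobian determinant of (1), are polynomials with integer coefficients in the unknowns and the matrix entries. Therefore $\sigma$ maps the solutions, the simple solutions and the solutions at infinity for $A$ bijectively onto those for $B$. Hence $A\in U$ if and only if $B\in U$. $\square$

The main result follows.

**THEOREM 3.4.** *For any block sizes $n_1,\dots,n_m$, the set $U$ is open, dense and of full Lebesgue measure among real symmetric matrices. Thus, for generic symmetric $A$, the (MEP) has exactly $\prod_{i=1}^m2n_i$ complex solutions, and all of them are simple.*

*Proof.* The matrices that are not independent lie in the zero sets of countably many nonzero polynomials, so they form a null set. By Lemmas 3.1 and 3.2, $U$ is nonempty and open, so it contains an independent matrix. By Lemma 3.3 it contains all of them. It therefore has full measure and is dense. $\square$

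*Remark.* The theorem also holds if "generic" means "outside an algebraic hypersurface." By quantifier elimination over $\mathbb C$ [12, §3.2], the conditions defining $U$ are equivalent to a finite disjunction of conditions $f_1(A)=\dots=f_s(A)=0,\ g(A)\ne0$, where the polynomials have rational coefficients. An independent matrix satisfies one of these, which forces its $f_j$ to be zero polynomials. Hence $U\supset\{g\neq0\}$ for a nonzero $g$.

We turn to real solutions. By Theorem 3.4 there are generically at most $N$. The next two statements show that this bound is sharp, but need not be the generic value.

**PROPOSITION 3.5.** *If a real symmetric matrix is close enough to a given real diagonal matrix $D$ with distinct diagonal entries, then all $N$ of its solutions are real.*

*Proof.* Apply the proof of Lemma 3.2 at $D$. The balls $V_j$ have real centers, so complex conjugation preserves each of them. It also preserves the solution set of a real matrix, and hence fixes the only solution in each ball. $\square$

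**PROPOSITION 3.6.** *Let $m=2$ and $n_1=n_2=2$, so that $N=16$. Every real symmetric matrix close enough to the positive definite matrix*

$$A=\begin{bmatrix}3&0&2&0\\0&3&0&1\\2&0&3&0\\0&1&0&3\end{bmatrix}$$

*has exactly $8$ real solutions.*

*Proof.* The eigenvalues of $A$ are $1,2,4,5$. With $x=(\cos\varphi,\sin\varphi,\cos\psi,\sin\psi)^T$ we have

$$r(x)=6+3\cos(\varphi-\psi)+\cos(\varphi+\psi).$$

The function $3\cos\alpha+\cos\beta$ has four critical points on the torus, all nondegenerate. The map $(\varphi,\psi)\mapsto(\varphi-\psi,\varphi+\psi)$ is a double covering of the torus. So $r$ has eight critical points, all nondegenerate.

After a small change of $A$, the implicit function theorem gives exactly one critical point in a small open neighborhood of each. No others appear, because the gradient of $r$ is bounded away from zero on the compact complement of these neighborhoods. $\square$

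The example also locates the gap in the real homotopy argument. If the square Jacobian in [4, (67)] were invertible along all the real curves, they would end at $16$ distinct real solutions. For the matrices above, that invertibility must fail.

## 4. Power Method and Convergence.

In this section $A$ is real, symmetric and positive definite, with least eigenvalue $\mu>0$. Horst's method starts at any $x^{(0)}\in M$ and sets

$$(5)\qquad \lambda_i^{(k)}:=\|(Ax^{(k)})_i\|,\qquad x_i^{(k+1)}:=(Ax^{(k)})_i/\lambda_i^{(k)}.$$

If $\lambda_i^{(k)}=0$, any unit vector may be taken as $x_i^{(k+1)}$. Write $\Lambda^{(k)}:=\operatorname{diag}\{\lambda_1^{(k)}I,\dots,\lambda_m^{(k)}I\}$ and $d^{(k)}:=x^{(k+1)}-x^{(k)}$. Then

$$(6)\qquad Ax^{(k)}-\Lambda^{(k)}x^{(k)}=\Lambda^{(k)}d^{(k)},\qquad \|\Lambda^{(k)}\|\le\sqrt m\,\|A\|.$$

The next two proofs follow the plan of [4, §4], shortened by the usual convexity estimate for power methods (compare [8]).

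**LEMMA 4.1.** *The values $r(x^{(k)})$ are nondecreasing and converge, $d^{(k)}\to0$, and every cluster point $x$ of $\{x^{(k)}\}$ solves (1) with $\lambda_i=\|(Ax)_i\|$.*

*Proof.* By (5) and the Cauchy–Schwarz inequality,

$$d^{(k)T}Ax^{(k)}=\sum_{i=1}^m\lambda_i^{(k)}\bigl(1-x_i^{(k)T}x_i^{(k+1)}\bigr)\ge0.$$

Hence

$$(7)\qquad r(x^{(k+1)})-r(x^{(k)})=2d^{(k)T}Ax^{(k)}+d^{(k)T}Ad^{(k)}\ge\mu\|d^{(k)}\|^2.$$

Since $r$ is bounded on $M$, the first two claims follow. The third follows by taking limits in (6). $\square$

**THEOREM 4.2.** *Suppose that $A$ is positive definite and that (1) has finitely many real solutions, as it does for $A\in U$. Then $(x^{(k)},\lambda^{(k)})$ converges to a solution of (1).*

*Proof.* By Lemma 4.1 the sequence $\{x^{(k)}\}$ has finitely many cluster points. Choose $\epsilon>0$ so that any two of them are more than $3\epsilon$ apart. For large $k$, compactness puts $x^{(k)}$ within $\epsilon$ of a cluster point, and $\|d^{(k)}\|<\epsilon$ forces $x^{(k+1)}$ to be within $\epsilon$ of the same one. So there is only one cluster point, and $x^{(k)}$ converges. By (5), so does $\lambda^{(k)}$. $\square$

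The convergence proof in [4] relies on finiteness, although Theorems 4.4 and 4.5 there do not repeat this hypothesis. For completeness we remove it by the known argument of Absil, Mahony and Andrews [1], which has been applied to related iterations in [15, 16].

We use the Łojasiewicz gradient inequality [11] in the following form. *If $f$ is real analytic on a compact real analytic submanifold of $\mathbb R^n$ and $c\in\mathbb R$, then there are $\theta\in(0,1)$ and $K,\epsilon>0$ such that*

$$(8)\qquad |f(x)-c|^\theta\le K\|\operatorname{grad}f(x)\|\quad\text{whenever } |f(x)-c|<\epsilon.$$

This follows from the usual local statement by a finite cover of $f^{-1}(c)$. Only the next theorem depends on it.

**THEOREM 4.3.** *The conclusion of Theorem 4.2 holds for every symmetric positive definite $A$.*

*Proof.* The gradient of $r$ on $M$ at $x^{(k)}$ is the tangential part of $2Ax^{(k)}$, and $\Lambda^{(k)}x^{(k)}$ is normal to $M$ there. So (6) gives

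$$\|\operatorname{grad}r(x^{(k)})\|\le L\|d^{(k)}\|,\qquad L:=2\sqrt m\,\|A\|.$$

Let $c:=\lim r(x^{(k)})$ and $h_k:=c-r(x^{(k)})\geq 0$. If some $h_k$ is zero, then by (7) the iterates are constant from that index on. Otherwise (8) gives $0<h_k^\theta\le KL\|d^{(k)}\|$ for large $k$. By the concavity of $t^{1-\theta}$ and (7),

$$h_k^{1-\theta}-h_{k+1}^{1-\theta}\ \ge\ (1-\theta)\frac{h_k-h_{k+1}}{h_k^{\theta}}\ \ge\ \frac{(1-\theta)\mu}{KL}\,\|d^{(k)}\|.$$

The left side telescopes, so $\sum_k\|d^{(k)}\|<\infty$ and $x^{(k)}$ converges. Lemma 4.1 and (5) finish the proof. $\square$

## 5. Conclusion and Future Research.

The generic number of complex solutions of the (MEP) is determined in a neighborhood of one diagonal matrix, and a field automorphism carries the answer to almost every symmetric matrix. Such automorphisms need not preserve $\mathbb R$, which is why the argument does not transfer the real count.

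Two questions are not settled here. The first is which numbers of real solutions occur on open sets of matrices for given block sizes. The second is the generic count within the statistical family $A_{ii}=I$ when $m\ge3$. The only diagonal matrix in that family is the identity, so a different test matrix would be needed as soon as some $n_i>1$.
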